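\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Rates for Bandit Control Against Adaptive Adversaries}
\author{Claude}
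\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for bandit non-stochastic control assume that costs and disturbances are fixed before the controller acts. This excludes disturbances that respond to the input. With full information and known dynamics the assumption is unnecessary, but it has not been known what happens without it under bandit feedback.

We settle this question for every known, stable, partially observed linear system with strongly convex and smooth costs. Let the adversary see the controls with a delay of $\tau\ge0$ rounds. The system has two indices $\tau_1\le\tau_2$ such that the minimax regret is $\Theta(T)$ for $\tau<\tau_1$, $\tilde\Theta(T^{3/5})$ for $\tau_1\le\tau<\tau_2$, and $\tilde\Theta(\sqrt T)$ for $\tau\ge\tau_2$. With one input and one output, these indices are the relative degree and the McMillan degree. The lower bounds hold even if only the noise adapts. For quadratic costs the middle regime disappears. Our proofs develop the decorrelation-by-delay argument of \citet{sunlu}.
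\end{abstract}

\section{Introduction}

The disturbances acting on a plant often depend on what its controller does. Unmodeled dynamics are driven by the input, and other agents respond to it. For this reason, robust control treats the disturbance as a second player who watches the first.

Online non-stochastic control \citep{agarwal} studies worst-case disturbances in the partially observed linear system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t .
\end{equation}
In round $t$ the controller sees $y_t$, plays $u_t$ and pays $c_t(y_t,u_t)$. It is compared with the best policy of a class $\Pi$, run on the same realized costs and disturbances:
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T c_t(y_t,u_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(y^\pi_t,u^\pi_t).
\end{equation}

If the system is known and each function $c_t$ is revealed, the standard guarantees hold for every realized sequence, so the adversary may adapt freely \citep{agarwal,simchowitz}. Under bandit feedback only the number $c_t(y_t,u_t)$ is revealed. A line of work \citep{cassel,gradu,sunnewman,suggala} led to the $\tilde O(\sqrt T)$ bound of \citet{sunlu} for strongly convex and smooth costs. These control results take the adversary to be oblivious. In bandit convex optimization without dynamics, an adaptive adversary does not change the $\sqrt T$ rate \citep{bakhtiari}. This leaves the following question, which to our knowledge is open.

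\begin{quote}
\emph{What regret is achievable in bandit control when the adversary reacts to the controller?}
\end{quote}

We answer it for every stable system and every reaction time. Suppose that in round $t$ the adversary knows $u_1,\dots,u_{t-\tau-1}$. The usual adaptive adversary has $\tau=0$ and the oblivious one has $\tau=\infty$. Two integers govern the regret. The \emph{reach index} $\tau_1$ is the time the input needs to move the output in every direction it can ever move it. The \emph{pulse index} $\tau_2$ is the time it needs to do so and also return the output to rest. Both are at most the state dimension. Table~\ref{tab} lists the resulting rates.

All three regimes occur already for $y_t=u_{t-1}+\frac12u_{t-2}+\text{noise}$. The minimax regret is $\Theta(T)$ at $\tau=0$, $\tilde\Theta(T^{3/5})$ at $\tau=1$, and $\tilde\Theta(\sqrt T)$ for $\tau\ge2$. With quadratic costs it is $\tilde\Theta(\sqrt T)$ at $\tau=1$ too. So general smooth costs, which are as easy as quadratics against an oblivious adversary, can be polynomially harder against an adaptive one.

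\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
& Regret & Adversary & Feedback & Loss type\\\hline
\citet{simchowitz} & $\mathrm{poly}(\log T)$ & $\tau=0$ & full & strongly convex\\\hline
\citet{cassel} & $\tilde O(T^{2/3})$ & oblivious & bandit & convex, smooth\\\hline
\citet{suggala} & $\tilde O(\sqrt T)$ & oblivious & bandit & strongly convex quadratic\\\hline
\citet{sunlu} & $\tilde O(\sqrt T)$ & oblivious & bandit & strongly convex, smooth\\\hline
This work & $\Theta(T)$ & $\tau<\tau_1$ & bandit & strongly convex, smooth\\\hline
This work & $\tilde\Theta(T^{3/5})$ & $\tau_1\le\tau<\tau_2$ & bandit & strongly convex, smooth\\\hline
This work & $\tilde\Theta(\sqrt T)$ & $\tau\ge\tau_2$ & bandit & strongly convex, smooth\\\hline
This work & $\tilde\Theta(\sqrt T)$ & $\tau\ge\tau_1$ & bandit & strongly convex quadratic\\\hline
\end{tabular}
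\caption{Regret for known systems with adversarial disturbances. Our upper bounds let both costs and disturbances adapt, and they keep the minimum in \eqref{eq:regret} inside the expectation.}\label{tab}
\end{table}

\subsection{Technical Overview}

Our starting point is the way \citet{sunlu} pay for exploration. They delay their updates so that the current iterate is independent of the perturbations that still affect the cost. The first-order effect of a perturbation of size $\sigma$ then has mean zero, and smoothness leaves a cost of order $\sigma^2$. They combine this with a Newton update whose curvature matrix comes from the system and needs no estimation. We ask when such a cancellation survives an adversary who eventually sees the perturbations.

\begin{enumerate}
\item \textbf{A perturbation must arrive before it is seen.} If $\tau<\tau_1$, the adversary can predict the controller's effect on some output direction exactly. A little noise then hides the slope of the cost in that direction forever.

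\item \textbf{It must also leave before it is seen.} A perturbation that lingers can be correlated with the gradient of the cost. It then costs order $\sigma$ instead of $\sigma^2$, and delaying our own updates does not help. We therefore explore with random \emph{pulses}, short input sequences that erase their own effect. Enough pulses exist exactly when $\tau\ge\tau_2$.

\item \textbf{In between, a first-order cost is unavoidable.} Perturbing with probability $p$ gives regret of order $p\sigma T+1/(p\sigma^2)+\sigma^2T$. The last term is due to the bias of the gradient estimate, and it drops to $p\sigma^2T$ for quadratics. Optimizing gives $T^{3/5}$ and $\sqrt T$ respectively. For the matching lower bound, we show that \emph{every} random input which moves the system in a direction missed by the pulses has a predictable part of comparable size.
\end{enumerate}

\subsection{Related Work}

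We use the disturbance response controllers of \citet{ssh}. The Newton update with a system-dependent curvature matrix is due to \citet{simchowitz}, building on \citet{hak}. It was brought to bandit control by \citet{suggala} and \citet{sunlu}. For recent full-information results with more general policies, see \citet{xu}.

The closest treatment of adaptivity that we know is in \citet{suggala}. For bandit optimization with memory, they consider losses that depend on decisions older than the memory length, and they note that existing analyses tolerate this. In control that length grows like $\log T$, and their control theorem is stated for an oblivious adversary. We treat all delays and find thresholds that do not depend on $T$. As in the full-information literature, the comparator in \eqref{eq:regret} faces the realized sequence. If the adversary were rerun against the comparator, sublinear regret would be impossible even without dynamics \citep{arora}.

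Several other tools are borrowed. \citet{ghai} explore in the space of controls, and \citet{cassel} use a Bernoulli update schedule. Trading memory for delayed feedback appears in \citet{foster} and \citet{mhaisen}. We handle delay by the interleaving of \citet{weinberger}, and a random comparator by the auxiliary sequence of \citet{nemirovski}. Pulses are classical deadbeat responses \citep{kailath}. Our lower bounds use subtractive dither \citep{schuchman} and two-point arguments in the style of \citet{polyak} and \citet{shamir}. The $\Omega(\sqrt T)$ bound is an adaptation of Shamir's, included for completeness.

\section{Preliminary}

\subsection{Bandit control against a delayed adversary}

The matrices in \eqref{eq:lds} are known and $x_1=0$. The state, observation and control have dimensions $d_x,d_y,d_u\ge1$. We write $z_t=(y_t,u_t)\in\R^n$, where $n=d_y+d_u$. The controller may randomize and its controls are unconstrained.

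\begin{assumption}[Stability and bounded noise]\label{as:sys}
The spectral radius of $A$ is less than $1$, and $\|w_t\|,\|e_t\|\le W$ for some $W>0$.
\end{assumption}

\begin{assumption}[Cost curvature and regularity]\label{as:cost}
There are $0<\alpha<\beta$ and $L>0$ such that each $c_t:\R^n\to\R$ is twice continuously differentiable, $\alpha I\preceq\nabla^2c_t\preceq\beta I$, $|c_t(0)|\le L$ and $\|\nabla c_t(0)\|\le L$.
\end{assumption}

As in \citet{simchowitz}, and unlike in \citet{sunlu}, the cost need not be minimized at the origin. A cost is \emph{quadratic} if it is a polynomial of degree two. Our upper bounds also cover an unstable plant with a known stabilizing output feedback $K$. Indeed, the substitution $u_t=Ky_t+u'_t$ gives a stable system and changes $\alpha,\beta,L,W$ by constant factors.

\begin{definition}[$\tau$-delayed adversary]
Let $\tau\in\{0,1,\dots,\infty\}$. An adversary is $\tau$-delayed if $(w_{t-1},e_t,c_t)$ is a measurable function of $u_1,\dots,u_{t-\tau-1}$ and of private randomness that is independent of the controller's.
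\end{definition}

The Markov operator is the sequence of $n\times d_u$ matrices
\[
G^{[0]}=\begin{bmatrix}0\\I\end{bmatrix},\qquad G^{[i]}=\begin{bmatrix}CA^{i-1}B\\0\end{bmatrix}\quad(i\ge1).
\]
Its norms decay geometrically. The \emph{response} to an input sequence $v$ is $(G*v)_t=\sum_{i\ge0}G^{[i]}v_{t-i}$. Let $y_t^\nat$ be the observation produced by zero control and the realized noise, and let $z^\nat_t=(y^\nat_t,0)$. Then
\begin{equation}\label{eq:unroll}
z_t=z_t^\nat+(G*u)_t ,
\end{equation}
so the controller can compute $y^\nat_t$ before choosing $u_t$.

\begin{definition}[Disturbance response controllers]
Fix $m\ge1$ and $R>0$. Let $\M$ be the set of $M=(M^{[0]},\dots,M^{[m-1]})$ with $\sum_j\|M^{[j]}\|\le R$. The policy $M$ plays $\sum_jM^{[j]}y^\nat_{t-j}$. Viewing $M$ as a vector in $\R^{md_ud_y}$, we write this control as $Y_tM$ and the resulting trajectory as $z^M_t$.
\end{definition}

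We take $\Pi=\M$ in \eqref{eq:regret}. The minimax regret $\mathfrak R_T(\tau)$ is the infimum over controllers of the supremum of $\E[\Reg]$ over $\tau$-delayed adversaries obeying Assumptions~\ref{as:sys} and~\ref{as:cost}. We write $\mathfrak R^{\rm quad}_T(\tau)$ when the costs must be quadratic.

\subsection{Two indices of a linear system}

\begin{definition}[Reach and pulse indices]
Let $\Z_\tau=\sum_{i\le\tau}\mathrm{range}(G^{[i]})$ and $\Z=\Z_\infty$. A \emph{$\tau$-pulse} is a response $G*v$ to an input $(v_i)_{i\ge0}$ that vanishes at all times $i>\tau$. Let $\PP_\tau\subseteq\R^n$ be the span of all values taken by all $\tau$-pulses. Define
\[
\tau_1=\min\{\tau:\Z_\tau=\Z\},\qquad \tau_2=\min\{\tau:\PP_\tau=\Z\}.
\]
\end{definition}

The input is a component of its response, so the input of a $\tau$-pulse also vanishes after time $\tau$.

\begin{observation}[Relation to classical invariants]\label{obs}
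Let $k\le d_x$ be the controllability index, that is, the least $k$ such that the columns of $B,\dots,A^{k-1}B$ span all reachable states.
\begin{enumerate}
\item We have $\tau_1\le\tau_2\le k$, with equalities if $C$ is injective.
\item If $d_u=d_y=1$ and the transfer function is nonzero, then $\tau_1$ is its relative degree and $\tau_2$ is its McMillan degree.
\end{enumerate}
\end{observation}

\begin{proof}
Since $\PP_\tau\subseteq\Z_\tau$, we have $\tau_1\le\tau_2$. Choose matrices $Q^{[0]}=I,Q^{[1]},\dots,Q^{[k]}$ with $\sum_{j=0}^kA^{k-j}BQ^{[j]}=0$. Each column of $Q$, used as an input, returns the state to zero at time $k+1$. Hence the columns of $G*Q$ are $k$-pulses. For $i\le k$ we have $(G*Q)_i=G^{[i]}+\sum_{j=1}^iG^{[i-j]}Q^{[j]}$, so induction gives $\Z_i\subseteq\PP_k$. As $\Z_k=\Z$, this proves $\tau_2\le k$. If $C$ is injective, then $\tau_1=k$ by definition.

For the second claim, write $\sum_{i\ge1}CA^{i-1}B\,x^i=P_1(x)/P_2(x)$ in lowest terms. Here $\Z=\R^2$, and $\tau_1$ is the order of vanishing at $x=0$, which is the relative degree. In terms of generating functions, the $\tau$-pulses are the polynomial multiples of $(P_1,P_2)$ of degree at most $\tau$. A nonzero one exists exactly when $\tau\ge\max\{\deg P_1,\deg P_2\}$, which is the McMillan degree. Its values span $\R^2$ because $P_1$ and $P_2$ are not proportional.
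\end{proof}

\subsection{Notations}
Norms are Euclidean for vectors and operator norms for matrices, and $\|v\|_H^2=v^\top Hv$. Signals are zero at times where they are not defined. The pseudoinverse of $\Gamma$ is $\Gamma^+$. The symbols $\lesssim$, $O$ and $\Omega$ hide constants depending on $A,B,C,\alpha,\beta,L,W,R$ and on the probe defined below, but not on $T,m,p,\sigma$. A tilde also hides powers of $\log T$.

\section{Bandit Control with Delayed Updates and Pulses}

We perturb the control with filtered noise. The filter determines what we can learn and what the adversary can exploit.

\begin{definition}[Probe]
A \emph{$\tau$-probe} is a sequence $Q^{[0]},\dots,Q^{[\tau]}$ of $d_u\times d_\xi$ matrices whose response $N^{[i]}=(G*Q)_i$ satisfies
\[
\mathrm{range}(\Gamma)=\Z,\qquad\text{where }\Gamma=\sum_{i=0}^\tau N^{[i]}N^{[i]\top}.
\]
Its \emph{leak} is $\ell=\sum_{i>\tau}\|N^{[i]}\|$.
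\end{definition}

The filter $Q=(I,0,\dots,0)$ is a $\tau_1$-probe. The inputs of a basis of the $\tau_2$-pulses, taken as columns, form a $\tau_2$-probe with leak $\ell=0$.

\subsection{Control algorithm}

Algorithm~\ref{alg} estimates the gradient of $c_t$ from the last $\tau+1$ perturbations, which the adversary has not seen. The update computed in round $t$ is first used in round $t+\tau+1$. This is the delay mechanism of \citet{sunlu}, matched to the delay of the adversary. Each round needs only linear algebra and one projection onto the convex set $\M$.

\begin{algorithm}[ht]
\caption{Bandit control against a $\tau$-delayed adversary}\label{alg}
\textbf{Input:} $\tau$-probe $Q$, probability $p\in(0,1]$, amplitude $\sigma\in(0,1]$, curvature $\alpha$, horizon $T$.
\begin{algorithmic}[1]
\STATE Let $h\ge0$ be the least integer with $\sum_{i>h}\|G^{[i]}\|\le1/T$, and let $d_0=h+\tau+1$.
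\STATE Initialize $M_1=\dots=M_{d_0}=0$, and $\hat A_s=I$ for $s\le0$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$. Compute $y^\nat_t$, $Y_t$ and $H_t=Y_t^\top Y_t$.
\STATE With probability $p$ draw $\xi_t$ uniformly from $\{-\sigma,\sigma\}^{d_\xi}$. Otherwise set $\xi_t=0$.
\STATE Play $u_t=Y_tM_t+\sum_{i=0}^\tau Q^{[i]}\xi_{t-i}$ and observe $c_t(z_t)$.
\STATE Set $f_t=\sum_{i=0}^\tau N^{[i]}\xi_{t-i}$ and $\hat g_t=\one\{t>\tau\}\,c_t(z_t)\,\Gamma^+f_t/(p\sigma^2)$.
\IF{$s:=t-h\ge1$}
\STATE Set $\hat\lambda_s=\sum_{i=0}^hG^{[i]\top}\hat g_{s+i}$ and $\hat A_s=\hat A_{s-d_0}+\frac\alpha4H_s$.
\STATE Let $M_{s+d_0}$ be the $\|\cdot\|_{\hat A_s}$-projection of $M_s-\hat A_s^{-1}Y_s^\top\hat\lambda_s$ onto $\M$.\label{line:up}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret guarantee]\label{thm:up}
Let $\tau\le d_x$ and $T\ge\max\{m,2\}$, and let $Q$ be a $\tau$-probe with leak $\ell$. Against every $\tau$-delayed adversary, Algorithm~\ref{alg} satisfies
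\[
\E[\Reg]\lesssim\frac{m\log^2T}{p\sigma^2}+\ell p\sigma T+\sigma^2T .
\]
If all costs are quadratic, the last term can be replaced by $p\sigma^2T$.
\end{theorem}

The proof is in Appendix~\ref{app:up}, and we outline it here.

\subsection{Proof Sketch}

\paragraph{Step 1: the base algorithm.} The Newton updates have small regret on linear losses with a negative quadratic offset. The bound is a weighted sum of the $\|\hat\lambda_s\|^2$. Because $H_s$ is not estimated, each weight is fixed before the perturbations in $\hat\lambda_s$ are drawn. We therefore pay for the variance of the estimate and not for its much larger squared range.

\paragraph{Step 2: the perturbation loss.} The effect of exploration splits into a fresh part $f_t$ and an older part $r_t$. The two delays make $f_t$ independent of the cost and of the unperturbed trajectory, so its first-order cost vanishes. The older part costs $O(\ell p\sigma)$ per round.

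\paragraph{Step 3: reduction to the base algorithm.} We linearize the costs along the unperturbed trajectory and regroup the terms by the time at which each control was played. Strong convexity supplies the offset. It also absorbs the bias of $\hat g_t$ and the dependence of the best policy on our randomness.

\section{Optimal Regret Against Adaptive Adversaries}

We now show that no controller does better. The middle regime rests on the next lemma, which says that pulses are the only way to move without being predicted.

\begin{lemma}[Motion outside $\PP_\tau$ is predictable]\label{lem:pred}
Let $\tau<\tau_2$ and let $a\in\Z$ be a unit vector orthogonal to $\PP_\tau$. For any integrable random inputs $u_1,\dots,u_T$, put $\delta_t=(G*u)_t$ and $\mu_t=\E[\delta_t\mid u_1,\dots,u_{t-\tau-1}]$. Then
\[
\sum_{t\le T-\tau-d_x}\E|\ip a{\delta_t}|\lesssim\sum_{t\le T}\E\|\mu_t\| .
\]
\end{lemma}

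The adversary uses its noise to tilt the gradient of the cost toward $\mu_t$. This charges the controller linearly for all motion along $a$. It then hides a ripple of width $\eps$ and height $\eps^2$ in that direction. Finding the sign of the ripple requires total motion $\Omega(\eps^{-3})$, and failing to find it costs $\Omega(\eps^2T)$.

\begin{theorem}[Lower bounds]\label{thm:low}
For all large $T$, all $m\ge1$ and every controller, there is a $\tau$-delayed adversary with $w_t\equiv0$ for which the following holds.
\begin{enumerate}
\item If $\tau<\tau_1$, then $\E[\Reg]=\Omega(T)$. The costs can be chosen to be fixed in advance. Alternatively, they can be chosen to be quadratic and adaptive.
\item If $\tau<\tau_2$, then $\E[\Reg]=\Omega(T^{3/5})$, with costs fixed in advance.
\item For any $\tau$, $\E[\Reg]=\Omega(\sqrt T)$, with quadratic costs and an oblivious adversary.
\end{enumerate}
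\end{theorem}

Lemma~\ref{lem:pred} and Theorem~\ref{thm:low} are proved in Appendices~\ref{app:pred} and~\ref{app:low}. Our main result follows.

\begin{theorem}[Minimax regret]\label{thm:main}
Under Assumptions~\ref{as:sys} and~\ref{as:cost}, with $1\le m\le\mathrm{poly}(\log T)$,
\[
\mathfrak R_T(\tau)=\begin{cases}\Theta(T),&\tau<\tau_1,\\ \tilde\Theta(T^{3/5}),&\tau_1\le\tau<\tau_2,\\ \tilde\Theta(\sqrt T),&\tau\ge\tau_2,\end{cases}
\qquad\quad
\mathfrak R^{\rm quad}_T(\tau)=\begin{cases}\Theta(T),&\tau<\tau_1,\\ \tilde\Theta(\sqrt T),&\tau\ge\tau_1.\end{cases}
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:low}. Zero control has regret $O(T)$. A $\tau$-delayed adversary is also $\tau'$-delayed for each $\tau'\le\tau$, so we may apply Theorem~\ref{thm:up} with $\tau_1$ or $\tau_2$ in place of $\tau$. If $\tau\ge\tau_1$, use the $\tau_1$-probe with $p=\sigma=T^{-1/5}$, or with $p=T^{-1/2}$ and $\sigma=1$ for quadratic costs. If $\tau\ge\tau_2$, use the $\tau_2$-probe of zero leak with $p=1$ and $\sigma=T^{-1/4}$.
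\end{proof}

In particular, a fully adaptive adversary forces linear regret on every system whose transfer function is nonzero. When the full state is observed, the regret falls from $T$ to $\sqrt T$ exactly at the controllability index. With one input and one output, the number of delays with rate $T^{3/5}$ equals the number of finite zeros of the transfer function, counted with multiplicity.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of bandit control with strongly convex and smooth costs for every reaction time of the adversary. Learning is possible when exploration arrives before the adversary sees it. The oblivious rate is recovered when exploration can also be erased in that time.

Our bounds are tight in $T$ for a fixed system, and we have not optimized their dependence on the system. The controller is tuned to the regime, and we do not know whether one controller can attain both sublinear rates. Our linear lower bound for quadratics uses adaptive costs. The rate for $\tau<\tau_1$ with quadratic costs fixed in advance remains open.

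\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

We first analyze the Newton updates, then the exploration, and finally combine the two.

\subsection{Base Algorithm and Guarantees}

The following deterministic bound is the usual Newton-step analysis, applied to each residue class modulo $d_0$. Put $\omega_s=\mathrm{tr}(\hat A_s^{-1}H_s)$ for $1\le s\le T$.

\begin{lemma}[Base regret guarantee]\label{lem:base}
Let $\lambda_1,\dots,\lambda_T\in\R^{d_u}$ be arbitrary. Define $M_s$ by Line~\ref{line:up} with $\lambda_s$ in place of $\hat\lambda_s$, starting from $M_1=\dots=M_{d_0}=0$. For every $M\in\M$,
\[
\sum_{s=1}^T\Big(\ip{\lambda_s}{Y_s(M_s-M)}-\frac\alpha8\|Y_s(M_s-M)\|^2\Big)\le\frac{d_0d_uR^2}2+\frac12\sum_{s=1}^T\omega_s\|\lambda_s\|^2 .
\]
Moreover, $d_0\lesssim\log T$ and $\sum_s\omega_s\lesssim m\log^2T$.
\end{lemma}

\begin{proof}
Let $\Phi_s=\|M_s-M\|^2_{\hat A_{s-d_0}}$. The projection does not increase the $\hat A_s$-distance to $M$, so
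\[
\Phi_{s+d_0}\le\Phi_s+\frac\alpha4\|Y_s(M_s-M)\|^2-2\ip{\lambda_s}{Y_s(M_s-M)}+\lambda_s^\top Y_s\hat A_s^{-1}Y_s^\top\lambda_s .
\]
The last term is at most $\omega_s\|\lambda_s\|^2$. Sum over $s$, and use $\Phi_s=\|M\|^2\le d_uR^2$ for $s\le d_0$.

Geometric decay of $G$ gives $d_0\lesssim\log T$. By concavity of $\log\det$,
\[
\tfrac\alpha4\omega_s=\mathrm{tr}\big(\hat A_s^{-1}(\hat A_s-\hat A_{s-d_0})\big)\le\log\det\hat A_s-\log\det\hat A_{s-d_0}.
\]
The matrices have dimension $md_ud_y$, and $\|H_s\|\lesssim m\le T$. Each of the $d_0$ residue classes therefore contributes $O(m\log T)$.
\end{proof}

\subsection{Bounding Perturbation Loss and Bias}

Define the unperturbed trajectory, the gradient along it, and the older part of the exploration by
\[
\bar z_t=z^\nat_t+\sum_{i\ge0}G^{[i]}Y_{t-i}M_{t-i},\qquad\nabla_t=\nabla c_t(\bar z_t),\qquad r_t=\sum_{i>\tau}N^{[i]}\xi_{t-i}.
\]
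By \eqref{eq:unroll}, $z_t=\bar z_t+r_t+f_t$. By stability, $Y_tM$, $z_t^M$, $\bar z_t$ and $z_t$ are $O(1)$ on every sample path, uniformly over $M\in\M$. Hence so are $c_t(z_t)$ and $\nabla_t$. The $\xi_t$ are independent and symmetric with covariance $p\sigma^2I$, and each is nonzero with probability $p$. Thus
\begin{equation}\label{eq:mom}
\|f_t\|+\|r_t\|\lesssim\sigma,\qquad\E\|f_t\|^2+\E\|r_t\|^2\lesssim p\sigma^2,\qquad\E\|r_t\|\lesssim\ell p\sigma .
\end{equation}

\paragraph{Independence argument.} Let $\F_t$ be generated by the adversary's randomness and $\xi_1,\dots,\xi_t$, with $\F_t=\F_0$ for $t<0$. Write $\E_t=\E[\,\cdot\mid\F_{t-\tau-1}]$. We claim that $u_t$ and $\hat g_t$ are $\F_t$-measurable, and that
\begin{equation}\label{eq:meas}
c_t,\ Y_t,\ \hat A_t,\ \omega_t,\ M_t,\ \bar z_t,\ r_t\quad\text{are }\F_{t-\tau-1}\text{-measurable}.
\end{equation}
Suppose this holds before round $t$. All choices of the adversary up to round $t$ depend only on its randomness and $u_1,\dots,u_{t-\tau-1}$. This covers $c_t,y^\nat_t,Y_t,\hat A_t$ and $\omega_t$. The iterate $M_t$ is either zero or was computed in round $t-\tau-1$. The other claims follow from the definitions. In contrast, $f_t$ is independent of $\F_{t-\tau-1}$.

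\begin{lemma}[Perturbation loss]\label{lem:pert}
$\E[c_t(z_t)-c_t(\bar z_t)]\lesssim\ell p\sigma+p\sigma^2$.
\end{lemma}

\begin{proof}
By smoothness the difference is at most $\ip{\nabla_t}{f_t}+\ip{\nabla_t}{r_t}+\frac\beta2\|f_t+r_t\|^2$. The first term has mean zero by \eqref{eq:meas}. Apply \eqref{eq:mom} to the other two.
\end{proof}

\begin{lemma}[Gradient estimate]\label{lem:est}
Let $\bar g_t=\E_t\hat g_t$ and $b_t=\Pi_\Z\nabla_t-\bar g_t$, where $\Pi_\Z$ is the orthogonal projection onto $\Z$. Then
\[
\|\bar g_t\|\lesssim1,\qquad\E_t\|\hat g_t\|^2\lesssim\frac1{p\sigma^2},\qquad\sum_{t=1}^T\E\|b_t\|^2\lesssim1+\sigma^2T .
\]
For quadratic costs, the last bound improves to $1+p\sigma^2T$.
\end{lemma}

\begin{proof}
The second bound follows from $|c_t(z_t)|\lesssim1$, the independence of $f_t$, and \eqref{eq:mom}. For $t\le\tau$ we have $\bar g_t=0$ and $\|b_t\|\lesssim1$. For $t>\tau$, expand
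\[
c_t(\bar z_t+r_t+f)=c_t(\bar z_t+r_t)+\ip{\nabla c_t(\bar z_t+r_t)}f+\mathrm{rem}_t(f),\qquad|\mathrm{rem}_t(f)|\le\tfrac\beta2\|f\|^2 .
\]
We have $\E_tf_t=0$, $\E_tf_tf_t^\top=p\sigma^2\Gamma$ and $\Gamma^+\Gamma=\Pi_\Z$. Therefore
\[
\bar g_t=\Pi_\Z\nabla c_t(\bar z_t+r_t)+\frac{\Gamma^+\,\E_t[\mathrm{rem}_t(f_t)f_t]}{p\sigma^2}.
\]
The last term is $O(\sigma)$ because $\E\|f_t\|^3\lesssim p\sigma^3$. If $c_t$ is quadratic it is zero, because $\mathrm{rem}_t$ is even and $f_t$ is symmetric. The first term differs from $\Pi_\Z\nabla_t$ by at most $\beta\|r_t\|$. The claims now follow from \eqref{eq:mom}.
\end{proof}

\subsection{Reduction}

Set $\hat g_t=\bar g_t=0$ for $t>T$, so that $\hat\lambda_s$ is defined for all $s\le T$. Let
\[
\bar\lambda_s=\sum_{i=0}^hG^{[i]\top}\bar g_{s+i},\qquad\nu_s=\bar\lambda_s-\hat\lambda_s .
\]
The vector $\nu_s$ is $\F_{s+h}$-measurable. The tower property, Minkowski's inequality and Lemma~\ref{lem:est} give
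\begin{equation}\label{eq:nu}
\E_s\nu_s=0,\qquad\E_s\|\hat\lambda_s\|^2+\E_s\|\nu_s\|^2\lesssim1/(p\sigma^2).
\end{equation}

For $M\in\M$, put $\Delta_s=Y_s(M_s-M)$. Then $\bar z_t-z^M_t=(G*\Delta)_t$ lies in $\Z$, and its control component is $\Delta_t$. By strong convexity and the inequality $\ip bx\le\|b\|^2/\alpha+\alpha\|x\|^2/4$,
\[
c_t(\bar z_t)-c_t(z^M_t)\le\ip{\bar g_t}{(G*\Delta)_t}+\frac{\|b_t\|^2}\alpha-\frac\alpha4\|\Delta_t\|^2 .
\]
Sum over $t$ and collect the terms containing each $\Delta_s$. Dropping the terms $G^{[i]}$ with $i>h$ changes the sum by $O(1)$, since $\bar g_t$ and $\Delta_s$ are bounded. Hence
\begin{equation}\label{eq:split}
\begin{split}
\sum_t\big(c_t(\bar z_t)-c_t(z^M_t)\big)\le{}&O(1)+\sum_t\frac{\|b_t\|^2}\alpha\\
&+\underbrace{\sum_s\Big(\ip{\hat\lambda_s}{\Delta_s}-\frac\alpha8\|\Delta_s\|^2\Big)}_{(a)}+\underbrace{\sum_s\Big(\ip{\nu_s}{\Delta_s}-\frac\alpha8\|\Delta_s\|^2\Big)}_{(b)} .
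\end{split}
\end{equation}

Lemma~\ref{lem:base} bounds $(a)$ uniformly in $M$. By \eqref{eq:meas} and \eqref{eq:nu},
\[
\E\max_M\,(a)\lesssim\log T+\E\sum_s\omega_s\,\E_s\|\hat\lambda_s\|^2\lesssim\frac{m\log^2T}{p\sigma^2}.
\]

For $(b)$, define auxiliary iterates $M'_s$ by the recursion of Lemma~\ref{lem:base}, with
\[
\lambda'_s=\nu_s+\tfrac\alpha4D_s,\qquad D_s=Y_s(M'_s-M_s).
\]
By induction $M'_s$ is measurable with respect to $\F_{s-d_0+h}=\F_{s-\tau-1}$, and hence so is $D_s$. Expanding with $Y_s(M'_s-M)=\Delta_s+D_s$ gives
\[
\ip{\nu_s}{\Delta_s}-\frac\alpha8\|\Delta_s\|^2=\Big(\ip{\lambda'_s}{Y_s(M'_s-M)}-\frac\alpha8\|Y_s(M'_s-M)\|^2\Big)-\ip{\nu_s}{D_s}-\frac\alpha8\|D_s\|^2 .
\]
The term $\ip{\nu_s}{D_s}$ does not involve $M$ and has mean zero. Since $\|D_s\|\lesssim1$, we have $\E_s\|\lambda'_s\|^2\lesssim1/(p\sigma^2)$. Lemma~\ref{lem:base} therefore gives the same bound for $\E\max_M(b)$ as for $(a)$.

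Take the maximum over $M$ in \eqref{eq:split}, and then the expectation. Bound the bias by Lemma~\ref{lem:est}, and add the perturbation loss from Lemma~\ref{lem:pert}. This proves Theorem~\ref{thm:up}.\qed

\section{Proof of Lemma~\ref{lem:pred}}\label{app:pred}

\paragraph{Step 1: a deterministic inequality.} We claim that for every input $(v_i)_{i\ge0}$ and every $0\le i\le\tau$,
\begin{equation}\label{eq:det}
|\ip a{(G*v)_i}|\lesssim\sum_{j=\tau+1}^{\tau+d_x}\|(G*v)_j\| .
\end{equation}
Both sides involve only $v_0,\dots,v_{\tau+d_x}$. In finite dimensions, a linear functional that vanishes on the kernel of a linear map factors through that map. So it suffices to show that the left side vanishes whenever the right side does.

Suppose the right side vanishes. Then $v_j=0$ for $\tau<j\le\tau+d_x$, and the state $x$ at time $\tau+1$ satisfies $CA^jx=0$ for $0\le j<d_x$. By the Cayley--Hamilton theorem, $CA^jx=0$ for all $j\ge0$. The response to $(v_0,\dots,v_\tau,0,\dots)$ is therefore a $\tau$-pulse. It agrees with $G*v$ up to time $\tau$, so $(G*v)_i\in\PP_\tau$, which is orthogonal to $a$.

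\paragraph{Step 2: martingale decomposition.} For an integrable $X$, write
\[
\partial_sX=\E[X\mid u_1,\dots,u_s]-\E[X\mid u_1,\dots,u_{s-1}],
\]
with $\partial_sX=0$ for $s\le0$. Then $\delta_t=\mu_t+\sum_{s=t-\tau}^t\partial_s\delta_t$.

Fix $1\le s\le T-\tau-d_x$. Since $\partial_su_t=0$ for $t<s$, the sequence $(\partial_s\delta_{s+i})_{i\ge0}$ is the response to the input $(\partial_su_{s+i})_{i\ge0}$. For $j>\tau$, the tower property gives $\partial_s\delta_{s+j}=\partial_s\mu_{s+j}$, whose expected norm is at most $2\E\|\mu_{s+j}\|$. By \eqref{eq:det},
\[
\E|\ip a{\partial_s\delta_{s+i}}|\lesssim\sum_{j=\tau+1}^{\tau+d_x}\E\|\mu_{s+j}\|\qquad(0\le i\le\tau).
\]
Sum over $s$ and $i$, and add $\sum_t\E|\ip a{\mu_t}|$. Each $\mu_t$ appears at most $(\tau+1)d_x+1$ times.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Fix a controller. Throughout, $w_t=0$, so $z^\nat_t=(e_t,0)$. We write $\delta_t=z_t-z_t^\nat=(G*u)_t$. We may assume $\E\|\delta_t\|^2<\infty$ for all $t$, since otherwise strong convexity makes the expected regret infinite. The adversary always draws a uniform sign $\theta$. Where the costs are drawn at random before the game, averaging over the adversary's randomness yields one fixed cost sequence with the same lower bound.

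\subsection{A Comparator That Moves in a Given Direction}\label{sec:comp}

Let $a\in\Z$ be a unit vector. There are $i\ge0$ and a unit vector $\bar u\in\R^{d_u}$ with $\gamma:=\ip a{G^{[i]}\bar u}>0$. Let $S=\sum_j\|G^{[j]}\|$, and choose a period $P>i$ with $\sum_{j\ge P}\|G^{[j]}\|\le\gamma/4$. Fix a unit vector $\bar y\in\R^{d_y}$ and define
\[
r=\min\Big\{1,\frac W2,\frac1{2RS},\frac L{2\beta}\Big\},\qquad\rho=\frac{r\gamma}{4S},\qquad\kappa=\min\Big\{\alpha,\frac{\beta-\alpha}6,\frac L8\Big\},
\]
\[
e^\circ_t=r\bar y\,\one\{t\equiv1\bmod P\},\qquad\TT=\{1\le t\le T/2:\ t\equiv i+1\bmod P\}.
\]
Every adversary below keeps $\|e_t-e^\circ_t\|\le\rho\le r$, so $\|e_t\|\le W$.

Let $M^\circ\in\M$ have first block $R\bar u\bar y^\top$ and all other blocks zero. Its deviation from $z^\nat$ is
\[
\zeta_t=z_t^{M^\circ}-z_t^\nat=R\sum_{j\ge0}G^{[j]}\bar u\,\ip{\bar y}{e_{t-j}} .
\]
For $t\in\TT$, the signal $e^\circ$ contributes to this sum only at $j=i,i+P,\dots$. Thus, on every sample path,
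\begin{equation}\label{eq:zeta}
\|\zeta_t\|\le1\ \text{ for all }t,\qquad\ip a{\zeta_t}\ge R\Big(r\gamma-\frac{r\gamma}4-S\rho\Big)=\frac{Rr\gamma}2=:\gamma_0\ \text{ for }t\in\TT .
\end{equation}
For $|x|\le1$, the policy $xM^\circ$ lies in $\M$ and has deviation $x\zeta_t$.

Put $\eta=\kappa\gamma_0/(8P\beta)\le1$ and $\gamma_1=\beta\eta^2/2$. For large $T$ we have $|\TT|\ge T/(4P)$, and so
\begin{equation}\label{eq:gain}
\tfrac12\kappa\eta\gamma_0|\TT|-\tfrac12\beta\eta^2T\ge\gamma_1T .
\end{equation}
We will use this together with $\sin x\ge x/2$ on $[0,1]$.

Write $z'=z-(e^\circ_t,0)$ and $\bar\alpha=(\alpha+\beta)/2$. Each cost below is $\frac{\bar\alpha}2\|z'\|^2$ plus a perturbation. The Hessian of the perturbation has norm at most $3\kappa$, and its value and gradient at $z=0$ have norm at most $4\kappa$. Assumption~\ref{as:cost} therefore holds.

\subsection{Linear Regret Below the Reach Index}

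Let $\tau<\tau_1$, and take a unit vector $a\in\Z$ orthogonal to $\Z_\tau$. It is orthogonal to the range of $G^{[0]}$, so $a=(a_y,0)$. The adversary knows
\[
\phi_t:=\ip a{\delta_t}=\sum_{j>\tau}\ip a{G^{[j]}u_{t-j}}
\]
when it acts in round $t$.

\paragraph{Costs fixed in advance.} Let $\eps=\rho/\pi$, which is a constant. Draw $U_t$ independently and uniformly from $[-\rho,\rho)$, and set
\[
c_t(z)=\frac{\bar\alpha}2\|z'\|^2+\theta\,\one\{t\in\TT\}\,\kappa\eps^2\sin\frac{\ip a{z'}+U_t}\eps .
\]
The noise is $e_t=e^\circ_t+n_ta_y$, where $n_t$ is the unique point of $[-\rho,\rho)$ with $n_t+\phi_t+U_t\in2\pi\eps\mathbb Z$. Then, for every $\delta\in\R^n$,
\[
c_t(z^\nat_t+\delta)=\frac{\bar\alpha}2\|n_ta+\delta\|^2+\theta\,\one\{t\in\TT\}\,\kappa\eps^2\sin\frac{\ip a\delta-\phi_t}\eps .
\]
The sine vanishes at $\delta=\delta_t$. Given $\theta$ and the earlier rounds, $n_t$ is uniform on $[-\rho,\rho)$. It follows that the whole sequence $(n_t,u_t,\zeta_t)_t$ is independent of $\theta$, and that $\E[n_t\phi_t]=0$. The controller's expected cost in round $t$ is thus at least $\frac{\bar\alpha}2\E[n_t^2+\phi_t^2]$.

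Compare with the policy $-\theta\eta\eps M^\circ$. Averaged over $\theta$, its cost in round $t$ is at most
\[
\frac{\bar\alpha}2(n_t^2+\eta^2\eps^2)-\one\{t\in\TT\}\,\kappa\eps^2\sin\big(\eta\ip a{\zeta_t}\big)\cos\frac{\phi_t}\eps .
\]
For $t\in\TT$, the product of the sine and the cosine is at least $\eta\gamma_0/2-\phi_t^2/(2\eps^2)$, by \eqref{eq:zeta}. Since $\kappa\le\bar\alpha$, the controller's cost covers the $\phi_t^2$ terms. Now \eqref{eq:gain} gives $\E[\Reg]\ge\gamma_1\eps^2T$.

\paragraph{Adaptive quadratic costs.} Take $e_t=e^\circ_t$ and
\[
c_t(z)=\frac{\bar\alpha}2\|z'\|^2+\theta\kappa\,\one\{t\in\TT,\ |\phi_t|\le1\}\big(\ip a{z'}-\phi_t\big).
\]
The controller observes the cost $\frac{\bar\alpha}2\|\delta_t\|^2$, so its trajectory is again independent of $\theta$. Comparing with $-\theta\eta M^\circ$ and averaging over $\theta$ gives
\[
\E[\Reg]\ge\sum_{t\in\TT}\E\Big[\frac{\bar\alpha}2\phi_t^2+\kappa\eta\gamma_0\one\{|\phi_t|\le1\}\Big]-\frac\beta2\eta^2T .
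\]
Each bracket is at least $\kappa\eta\gamma_0/2$, so the right side is at least $\gamma_1T$ by \eqref{eq:gain}. This proves part~1.

\subsection{A Two-Point Lemma}

In parts 2 and 3 the costs include independent offsets $V_t$, with density $\varphi(x)=\kappa^{-1}\cos^2(\pi x/(2\kappa))$ on $[-\kappa,\kappa]$. Let $\eps\in(0,1]$, let $\psi$ be either the sine or the identity, and put
\[
\psi_t(\delta)=\one\{t\in\TT\}\,\kappa\eps^2\,\psi\big(\ip a\delta/\eps\big).
\]
Both constructions satisfy
\begin{equation}\label{eq:form}
c_t(z^\nat_t+\delta)=\chi_t+\ip{g_t}\delta+q_t(\delta)+\theta\psi_t(\delta)+V_t\qquad\text{for all }\delta\in\R^n .
\end{equation}
Here $\chi_t$ and $g_t$ are bounded, and $q_t$ is a quadratic form with $\frac\alpha2\|\delta\|^2\le q_t(\delta)\le\frac\beta2\|\delta\|^2$.

Let $O_t=(e_t,\chi_t,g_t,q_t,u_t)$, and let $\HH_t=(O_s,c_s(z_s))_{s\le t}$ be the transcript. It contains everything the controller has seen. Define
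\[
\bar\theta=\E[\theta\mid\HH_T],\qquad J=\E\bar\theta^2,\qquad\Lambda=\sum_t\E\big[\ip{g_t}{\delta_t}+q_t(\delta_t)+\theta\psi_t(\delta_t)\big].
\]
The quantity $\Lambda$ is the expected regret against the policy $M=0$.

\begin{lemma}[Two-point bound]\label{lem:two}
Suppose that $O_t$ is conditionally independent of $\theta$ given $\HH_{t-1}$, and that $V_t$ is independent of $(\theta,\HH_{t-1},O_t)$. Then, for a constant $K_1$ depending only on $\kappa$,
\[
J\le K_1\sum_t\E\,\psi_t(\delta_t)^2,\qquad\E[\Reg]\ge\Lambda+\frac{1-\sqrt J}2\,\gamma_1\eps^2T .
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality and the chain rule for mutual information,
\[
J\le2I(\theta;\HH_T)=2\sum_tI\big(\theta;c_t(z_t)\mid\HH_{t-1},O_t\big).
\]
Condition on $(\HH_{t-1},O_t)$, and let $\pi_\pm$ be the conditional probabilities of $\theta=\pm1$. After subtracting known terms, the feedback has density $\varphi_\pm=\varphi(\cdot\mp\psi_t(\delta_t))$. Bounding relative entropy by the $\chi^2$-divergence shows that the conditional information is at most
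\[
\int\frac{\pi_+\pi_-(\varphi_+-\varphi_-)^2}{\pi_+\varphi_++\pi_-\varphi_-}\le\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le2\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le8\,\psi_t(\delta_t)^2\,\big\|(\sqrt\varphi)'\big\|_{L^2}^2 .
\]
The last norm is finite because $\sqrt\varphi$ is Lipschitz with compact support. This proves the first claim.

Let $\Xi=\sum_t\ip{g_t}{\zeta_t}$, which is a function of $\HH_T$. The function $\psi$ is odd. By \eqref{eq:zeta}, \eqref{eq:gain} and \eqref{eq:form}, the total cost of the policy $0$ exceeds that of $-\theta\eta\eps M^\circ$ by at least $\theta\eta\eps\Xi+\gamma_1\eps^2T$. It therefore exceeds the cost of the best policy by at least $\gamma_1\eps^2T\,\one\{\theta\Xi\ge0\}$. Finally, $\Pr(\theta\Xi\ge0\mid\HH_T)\ge(1-|\bar\theta|)/2$ and $\E|\bar\theta|\le\sqrt J$.
\end{proof}

\subsection{Regret $T^{3/5}$ Below the Pulse Index}

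Let $\tau<\tau_2$, take a unit vector $a\in\Z$ orthogonal to $\PP_\tau$, and put $o=(\bar y,0)$. Choose $\eps\in[T^{-1/5},2T^{-1/5}]$ with $\rho\ip ao/\eps\in2\pi\mathbb Z$, which is possible for large $T$.

\paragraph{Step 1: the adversary.} Before the game, draw $U_t$ independently and uniformly from the unit sphere of $\R^n$, and set
\[
c_t(z)=\frac{\bar\alpha}2\|z'\|^2+\kappa\ip o{z'}\ip{U_t}{z'}+\theta\,\one\{t\in\TT\}\,\kappa\eps^2\sin\frac{\ip a{z'}}\eps+V_t .
\]
The noise is
\[
e_t=e^\circ_t+\rho s_t\bar y,\qquad s_t=\mathrm{sign}\ip{U_t}{\hat\mu_t},\qquad\mu_t=\E[\delta_t\mid u_1,\dots,u_{t-\tau-1}],
\]
where $\hat\mu_t=\mu_t/\|\mu_t\|$, or $\hat\mu_t=o$ if $\mu_t=0$. The conditional expectation also averages over $\theta$ and the adversary's other draws. So $\mu_t$ is a deterministic function of $u_1,\dots,u_{t-\tau-1}$, and the adversary is $\tau$-delayed.

This definition is not circular. Whichever function $\hat\mu_t$ is used, $s_t$ is a fair sign that is independent of $\theta$ and of the earlier rounds. The controller sees $U_t$ only through $s_t$ before choosing $u_t$. Hence the law of $(u_1,\dots,u_t)$ is determined by $\hat\mu_1,\dots,\hat\mu_{t-1}$, and $\mu_t$ is defined by recursion on $t$.

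Substituting $z'=\rho s_to+\delta$ and using the choice of $\eps$ gives \eqref{eq:form}, with $\psi=\sin$ and
\[
\chi_t=\rho^2\Big(\frac{\bar\alpha}2+\kappa\ip{U_t}o\Big),\quad g_t=\rho s_t\big(\bar\alpha o+\kappa(I+oo^\top)U_t\big),\quad q_t(\delta)=\frac{\bar\alpha}2\|\delta\|^2+\kappa\ip o\delta\ip{U_t}\delta .
\]
Given $(\theta,\HH_{t-1})$, the sign $s_t$ is fair, the control $u_t$ follows the controller's rule, and $U_t$ is then uniform on the hemisphere centered at $s_t\hat\mu_t$. None of these conditional laws involves $\theta$. So Lemma~\ref{lem:two} applies.

\paragraph{Step 2: the price of motion.} The number $\ip o{\delta_t}$ depends only on $u_1,\dots,u_{t-1}$, so $\E[s_t\ip o{\delta_t}]=0$. By rotational symmetry, $\E[s_tU_t\mid\HH_{t-1},s_t,u_t]=\upsilon\hat\mu_t$ for a constant $\upsilon>0$ depending only on $n$. Therefore
\[
\E\ip{g_t}{\delta_t}=\rho\kappa\upsilon\,\E\ip{(I+oo^\top)\hat\mu_t}{\delta_t}=\rho\kappa\upsilon\,\E\ip{(I+oo^\top)\hat\mu_t}{\mu_t}\ge\rho\kappa\upsilon\,\E\|\mu_t\| .
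\]
Let $X=\sum_{t\in\TT}\E|\ip a{\delta_t}|$. For large $T$, every $t\in\TT$ satisfies $t\le T-\tau-d_x$. Lemma~\ref{lem:pred} then gives $\sum_t\E\ip{g_t}{\delta_t}\ge2\gamma_2X$ for a constant $\gamma_2>0$. Also $q_t\ge0$ and $\sum_t\E|\psi_t(\delta_t)|\le\kappa\eps X$. Hence $\Lambda\ge\gamma_2X$ for large $T$.

\paragraph{Step 3: the price of not moving.} Since $\sin^2x\le|x|$, Lemma~\ref{lem:two} gives $J\le K_1\kappa^2\eps^3X$. If $J\ge1/4$, then
\[
\E[\Reg]\ge\gamma_2X\ge\frac{\gamma_2}{4K_1\kappa^2\eps^3}.
\]
If $J<1/4$, then $\E[\Reg]\ge\gamma_1\eps^2T/4$. Both bounds are $\Omega(T^{3/5})$, which proves part~2.

\subsection{Regret $\sqrt T$ for Every Delay}

Take any unit vector $a\in\Z$, let $e_t=e_t^\circ$, and set
\[
c_t(z)=\frac{\bar\alpha}2\|z'\|^2+\theta\,\one\{t\in\TT\}\,\kappa\eps\ip a{z'}+V_t,\qquad\eps^4=\frac{\alpha^2}{8K_1\kappa^4T}.
\]
This adversary is oblivious, and Lemma~\ref{lem:two} applies with $g_t=0$ and $\psi$ the identity. Now put $X=\sum_t\E\|\delta_t\|^2$, so that $J\le K_1\kappa^2\eps^2X$. Since $\E[\theta\psi_t(\delta_t)]=\E[\bar\theta\psi_t(\delta_t)]$, the Cauchy--Schwarz inequality gives
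\[
\Lambda\ge\frac\alpha2X-\kappa\eps\sqrt{JTX}\ge\Big(\frac\alpha2-\kappa^2\eps^2\sqrt{K_1T}\Big)X\ge\frac\alpha8X .
\]
If $J\ge1/4$, then $\E[\Reg]\ge\alpha X/8=\Omega(\eps^{-2})$. Otherwise $\E[\Reg]\ge\gamma_1\eps^2T/4$. Both bounds are $\Omega(\sqrt T)$, which proves part~3.\qed

\end{document}
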